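# Manifold Regularization Recovers Non-Gaussian Signals from Gaussian Noise When Neither the SVD nor the Graph Does

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines what low-rank approximation with manifold regularization computes when noise dominates the data. The $n$ data points are an unknown invertible linear mixture of a fixed low-dimensional, centered, sub-Gaussian signal and independent Gaussian noise, in total dimension $m$. Let $q\ge3$ be the order of the first nonvanishing higher cumulant of the signal. We whiten the data and regularize with their cosine $k$-nearest-neighbor graph. For every fixed $k$ and regularization parameter, the principal basis recovers the span of that cumulant when $n$ is polynomial in $m$ and at least $m^q\,\mathrm{polylog}(m)$. This span is the whole signal space if the cumulant is nondegenerate. In the same regime the SVD can miss the signal completely, and every vector computed from the binary graph alone is asymptotically uncorrelated with it. With an explicit weighted graph that does not depend on $q$, the required sample size drops to $m^{q/2}\,\mathrm{polylog}(m)$. This exponent matches known sum-of-squares lower bounds.

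**Index Terms**—Matrix factorization, graph regularization, nearest neighbors, non-Gaussian component analysis, manifold learning

## 1 Introduction

Low-rank approximation is the usual first step in the search for structure in high-dimensional data. The truncated SVD selects directions of large variance, so it fails when nuisance variation is stronger than the structure of interest. Nonlinear methods such as Laplacian eigenmaps [2] work from a neighborhood graph, so they depend on the quality of that graph.

Zhang and Zhao [24] combined the two approaches. For a data matrix $A\in\mathbb R^{m\times n}$ and a positive semidefinite matrix $\Phi$, typically a graph Laplacian, their manifold regularized matrix factorization (MMF) is

$$\min_{U^TU=I_r,\;Y}\ \|A-UY\|_F^2+\lambda\,\mathrm{tr}(Y\Phi Y^T).\tag{1}$$

They proved [24, Theorem 2] that a global solution is obtained by taking as $U$ the $r$ leading eigenvectors of $\Upsilon$, where

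$$\Psi=I+\lambda\Phi,\qquad \Upsilon=A\Psi^{-1}A^T,\qquad Y=U^TA\Psi^{-1}.\tag{2}$$

The premise of this model, and of related models [4], [14], is that a graph built from the data lets a linear factorization find structure that the SVD misses. The support for this premise in [24] is experimental. Formula (2) solves the optimization problem, but it does not say what the solution estimates.

The theory of graph methods gives little reason to expect success under heavy noise. Nearest-neighbor Laplacians are consistent on clean manifold samples [5]. For noisy data with $n$ proportional to $m$, however, kernel matrices essentially reduce to the Gram matrix unless the signal is strong [10], [12]. Neighbor relations also become uninformative as noise coordinates are added [22].

Separating a signal from Gaussian noise without help from the variance is known as non-Gaussian component analysis [3]. In fixed dimension, one can compare two scatter matrices [21] or use Laplacian eigenvectors [18]. In high dimension, polynomial guarantees are known for algorithms designed for the task [13], [20]. Suppose that the signal matches the Gaussian moments below order $q$. Dudeja and Hsu [11] gave a spectral estimator using about $m^{q/2}$ samples for one hidden direction, known even $q$, and isotropic noise. About $m^2$ samples suffice for two well-separated balanced classes with unknown covariance [7]; see also [16]. Damian, Lee, and Bruna [6] obtained the exponent $q/2$ for Gaussian multi-index models by Hermite U-statistics. These high-dimensional guarantees do not cover nearest-neighbor graphs.

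Our aim is to prove the premise of (1) in a setting where each of its two ingredients fails. We assume a fixed centered sub-Gaussian signal, independent Gaussian noise, an unknown linear mixing, and a sample size polynomial in $m$. For whitened data we obtain the following results.

- **MMF computes the first nonvanishing higher cumulant.** Use the cosine $k$-nearest-neighbor ($k$-NN) graph with any fixed $k\ge1$ and $\lambda>0$, and let $n\ge m^q\,\mathrm{polylog}(m)$. Up to a multiple of the identity, $\Upsilon$ is asymptotically a positive multiple of the Gram matrix of the $q$th cumulant. Hence $U$ recovers its span, whatever its order or sign (Theorem 1).
- **The graph alone does not reveal the signal.** All but a vanishing fraction of the points have exactly the neighbors they would have if the signal were deleted. Every vector computed from the binary graph is asymptotically uncorrelated with the signal (Theorem 2).
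- **A different graph halves the exponent.** With an explicit weighted complete graph, $m^{q/2}\,\mathrm{polylog}(m)$ samples suffice for all $\lambda>0$ (Theorem 3). The weights require only an upper bound on the signal dimension.

The mechanism is a small bias on each edge. Two neighbors have cosine $\theta\approx\sqrt{2\log n/m}$, which correlates them almost equally in all directions. The non-Gaussian directions receive an additional positive correlation of order $\theta^{q-1}$, and the factorization accumulates it over all edges.

Section 2 describes the data model and the algorithm. Section 3 computes the distribution of a neighbor. Section 4 analyzes MMF with the $k$-NN graph, and Section 5 treats the weighted graph. Section 6 discusses the limits of the results.

## 2 Data Model and Algorithm

Let $X=[x_1,\dots,x_n]$ have independent columns distributed as $x=(z,g)\in\mathbb R^d\times\mathbb R^{m-d}$. The noise $g$ is standard Gaussian and independent of $z$. The signal $z$ has a fixed sub-Gaussian law with mean zero and identity covariance, and it is not Gaussian. Write $Z=[z_1,\dots,z_n]$. We observe $A_0=BX$, where $B$ is an arbitrary unknown invertible matrix.

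Let $q\ge3$ be the first order at which the moments of $z$ differ from those of $\gamma\sim N(0,I_d)$. Then $\kappa=\mathbb Ez^{\otimes q}-\mathbb E\gamma^{\otimes q}$ is the $q$th cumulant. Define its Gram matrix by

$$K_{ab}=\frac1{(q-1)!}\sum_{i_2,\dots,i_q}\kappa_{ai_2\dots i_q}\,\kappa_{bi_2\dots i_q}.\tag{3}$$

We pad vectors and matrices of order $d$ with zeros to order $m$ when needed. Let $r=\mathrm{rank}\,K\ge1$, and let $V\in\mathbb R^{m\times r}$ be an orthonormal basis of the range of $K$. An $r\times n$ matrix $\hat Y$ *recovers the signal* if

$$\min_{O^TO=I_r}\big\|\hat Y-OV^TX/\sqrt n\big\|_F\to0$$

in probability. If $\kappa$ is nondegenerate, meaning $r=d$, this is recovery of all of $Z$ up to a rotation.

The model includes a bounded, centered random vector spanning a $d$-dimensional subspace, observed in additive Gaussian noise of any nonsingular covariance. To see this, whiten the noise, rotate the subspace onto the first $d$ coordinates, and whiten those coordinates. For example, uniform laws on spheres and on products of circles give $q=4$ and $r=d$, because every projection has a negative fourth cumulant.

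**MMF with the cosine $k$-NN graph.**

1. Whiten the data: $A=(A_0A_0^T)^{-1/2}A_0=[a_1,\dots,a_n]$.
2. For each $i$, list the $k$ indices $j\ne i$ with the largest $\cos(a_i,a_j)$. Join two indices if either lists the other. Let $\Phi$ be the Laplacian $D-W$ of this binary graph $G$.
3. Compute $U$ and $Y$ by (2). Return the coordinates $U^TA=Y\Psi$.

The matrix $A$ differs from $(XX^T)^{-1/2}X$ by an orthogonal left factor, which changes neither $G$ nor the output. We therefore take

$$A=S^{-1/2}X/\sqrt n,\qquad S=XX^T/n.$$

Throughout, $m\to\infty$ and $n\le m^{C_0}$ for a fixed $C_0$. We put $h=m^{-1/2}$ and $\hat x=x/|x|$, and $\|\cdot\|$ is the operator norm. The notations $a\lesssim b$ and $a=\tilde O(b)$ hide a factor $(\log m)^{O(1)}$. Constants may depend on the law of $z$ and on $C_0$, and in Section 4 also on $k$ and $\lambda$. A quantity is *negligible* if it is $O(m^{-C})$ for every $C$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability.

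The singular values of a matrix of $N$ independent isotropic sub-Gaussian vectors in $\mathbb R^m$ lie within $C(\sqrt m+u)$ of $\sqrt N$ with probability at least $1-2e^{-u^2}$ [23, Theorem 4.6.1]. Let $X_I$ denote the columns of $X$ indexed by $I$. A union bound gives, w.o.p.,

$$\|S-I\|\lesssim\sqrt{m/n},\qquad \|X_I\|^2\lesssim m+|I|\quad\text{for all }I.\tag{4}$$

Call a point $(z,g)$ *regular* if $|z|\le\log m$ and $\big||g|^2-m\big|\le\sqrt m\log m$. A point is irregular with probability at most $e^{-c\log^2m}$. W.o.p., all sample points are regular and all their pairwise cosines are at most $\theta_+=h(\log m)^{2/3}$ in absolute value.

Let $\varphi(s)\propto(1-s^2)^{(m-3)/2}$ be the density of the cosine of two independent uniform directions. Define $\theta$ by $n\int_\theta^1\varphi=\log^2n$, and let $J=[\theta,\theta_+]$. Then

$$\theta=(1+o(1))\sqrt{2\log n/m},\qquad n\varphi(s)\lesssim\sqrt m\quad\text{on }J.\tag{5}$$

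Finally, the Hermite tensors $H_j$ are defined by $e^{z\cdot v-v\cdot v/2}=\sum_j\langle H_j(z),v^{\otimes j}\rangle/j!$. By moment matching, $\mathbb EH_j(z)=0$ for $1\le j<q$. Likewise, $\mathbb E[z\otimes H_j(z)]$ vanishes for $2\le j<q-1$ and equals $\kappa$ for $j=q-1$.

## 3 Distribution of Neighbors

### 3.1 A Single Neighbor

Fix a regular point $x=(z,g)$ and $s\in J$. We study a new point $x'=(z',g')$ conditioned on $\cos(x,x')=s$. All estimates are uniform in $x$ and $s$. Put

$$w=z/|g|,\qquad v=z'/|g'|,\qquad \sigma(v)=\sqrt{(1+w\cdot w)(1+v\cdot v)}.$$

The cosine of $g$ and $g'$ is independent of $(z',|g'|)$ and has density $\psi(\omega)\propto(1-\omega^2)^{(m-d-3)/2}$. The equality $\cos(x,x')=s$ holds exactly when this cosine equals

$$\omega(v)=s\sigma(v)-w\cdot v.$$

Given $(z',|g'|)$, the density of $\cos(x,x')$ at $s$ is therefore $\sigma(v)\psi(\omega(v))$. Write it as $p_0\Lambda(v)$ with $\Lambda(0)=1$. Here $p_0=(1+o(1))\varphi(s)\ge\exp(-(\log m)^{4/3})$. Since $\Lambda\le C\sqrt m\,\sigma/p_0$, the Cauchy–Schwarz inequality shows that irregular points $x'$ contribute negligibly to all expectations below.

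Both $s$ and $|w|$ are $O(h\log m)$. Hence $\omega$ and $\Lambda$ extend holomorphically to the complex ball $|v|\le(\log m)^{-2}$, where

$$\omega(v)=O(h\log m),\qquad \log\Lambda(v)=O(|v|\log^2m).$$

By Cauchy's estimates, the Taylor coefficients of $\Lambda$ of any fixed order are $\tilde O(1)$. For regular $x'$ we have $|v|\lesssim h$, so the remainder after degree $q-1$ is $\tilde O(h^q)$. The same holds for the product of $\Lambda$ with any of the functions

$$\sqrt m\,\omega(v),\qquad \frac{v}{\sqrt{1+v\cdot v}},\qquad \frac{\omega(v)}{\sqrt{1+v\cdot v}}.$$

Let $\mathbb E_\gamma$ denote expectation with $z'$ replaced by a standard Gaussian vector. Given $|g'|$, the expectations $\mathbb E$ and $\mathbb E_\gamma$ agree on polynomials in $v$ of degree less than $q$. Under $\mathbb E_\gamma$ the point $x'$ is spherically symmetric. Its cosine with $x$ then has density $\varphi$, and the conditional means of $\hat x'$ and $x'$ are $s\hat x$ and $\mu s\hat x$, where $\mu=\mathbb E_\gamma|x'|\le\sqrt m$.

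Under either law, $\hat x'=(v,\hat g')/\sqrt{1+v\cdot v}$, and the mean of $\hat g'$ given $(z',|g'|,s)$ is $\omega(v)\hat g$. Let $p_x$ be the true density of $\cos(x,x')$. Comparing the Taylor expansions under the two laws gives

$$p_x(s)=\varphi(s)\big(1+\tilde O(h^q)\big),\tag{6}$$

$$\mathbb E[\hat x'\mid s]=s\hat x+\tilde O(h^q),\tag{7}$$

$$\mathbb E[x'\mid s]=\mu s\hat x+\delta(z,s)+\tilde O(h^q).\tag{8}$$

The vector errors are in Euclidean norm. The additional term $\delta\in\mathbb R^d$ comes from $\mathbb E[z'\Lambda(v)]$. The factor $z'$ raises the degree by one, so the part of $\Lambda$ of degree $q-1$ no longer cancels.

To identify $\delta$, let $\tau=s/h$, which tends to infinity. On the complex ball we have $\Lambda=\Lambda^0+\tilde O(h)$, where

$$\Lambda^0(v)=\sqrt{1+v\cdot v}\,\exp\Big(\tfrac12\tau^2-\tfrac12\big(\tau\sqrt{1+v\cdot v}-z\cdot v\big)^2\Big).$$

Let $\Lambda^0_{q-1}$ be its homogeneous part of degree $q-1$. Since $h|g'|$ and $\mathbb E\Lambda$ are $1+\tilde O(h)$, (8) holds with

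$$\delta(z,s)=h^{q-1}(\mathbb E-\mathbb E_\gamma)\big[z'\Lambda^0_{q-1}(z')\big].$$

The Taylor coefficients of $\Lambda^0(v/\tau)$ are polynomials in $z$ and $\tau^{-2}$. At $\tau^{-2}=0$ they are those of $e^{z\cdot v-v\cdot v/2}$. Thus $\delta(z,s)/s^{q-1}$ is the contraction of $\kappa$ with $H_{q-1}(z)/(q-1)!$, plus a polynomial in $z$ of bounded degree with coefficients $O(\tau^{-2})$. Averaging over $z$ yields

$$\mathbb E\big[\delta(z,s)z^T\big]=s^{q-1}\big(K+O(\tau^{-2})\big).\tag{9}$$

The cumulant enters (9) once at each end of the edge, which is why its sign does not matter.

We record two more facts about the conditional law. First, on regular points the density of $(z',|g'|)$ relative to its unconditional law is $\Lambda/\mathbb E\Lambda=1+\tilde O(h)$. Second, $|u\cdot x'|\lesssim1$ w.o.p. for each fixed unit vector $u$. Indeed, $|z'|$ and $|g'|\omega(v)$ are $\tilde O(1)$, and the component of $g'$ orthogonal to $g$ has a uniform direction.

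### 3.2 A Path of Neighbors

Fix $s_1,\dots,s_\ell\in J$ with $\ell\lesssim1$. Draw $y_0$ from the data law, and draw each $y_j$ from the data law conditioned on $\cos(y_{j-1},y_j)=s_j$. If a point is irregular, replace it and its successors by zero. This has a negligible effect on the preceding estimates.

We compute $\mathbb E[y_\ell y_0^T]$. For $\ell=0$ it is the identity, up to a negligible error. By isotropy, an error of norm $\epsilon$ in $\mathbb E[y_\ell\mid y_0]$ changes this matrix by at most $\epsilon$. Hence for $\ell\ge1$, (8) and repeated use of (7) give

$$\mathbb E[y_\ell y_0^T]=s_1\cdots s_\ell\,\mu\,\mathbb E[\hat xx^T]+\mathbb E\big[\delta(\zeta,s_\ell)y_0^T\big]+\tilde O(h^q),\tag{10}$$

where $\zeta$ is the signal part of $y_{\ell-1}$.

By symmetry, $\mathbb E[\hat xx^T]$ is block diagonal with a scalar noise block. Expand

$$|x|^{-1}=|g|^{-1}\big(1+|z|^2/|g|^2\big)^{-1/2},$$

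and note that the remainder after $j$ terms of $(1+u)^{-1/2}$ is at most $u^j$ for all $u\ge0$. The terms of degree less than $q$ in $z$ agree with the Gaussian case. The signal block already carries the factor $zz^T$, so

$$\mu\,\mathbb E[\hat xx^T]=cI+O(h^{q-2})$$

for a scalar $c$, with no logarithmic loss. The nonscalar part of the first term of (10) is therefore $O(s_1h^{q-2})=o(s_1^{q-1})$ if $\ell=1$, and $\tilde O(h^q)$ if $\ell\ge2$.

For $\ell=1$ the second term of (10) is given by (9). For $\ell\ge2$, the density bound above shows that $\mathbb E[\delta(\zeta,s_\ell)\mid y_0]$ is a constant vector up to $\tilde O(h^q)$. Since the data are centered, the second term is then $\tilde O(h^q)$. In all cases,

$$\mathbb E[y_\ell y_0^T]=c(s_1,\dots,s_\ell)\,I+\mathbf 1_{\{\ell=1\}}\,s_1^{q-1}\big(K+o(1)\big)+\tilde O(h^q).\tag{11}$$

## 4 Recovery Analysis

In this section $n\ge m^q$. We remove the effect of whitening on the graph, show that $\Upsilon$ concentrates, and then compute its center by (11).

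### 4.1 Perturbation of the Graph

Let $G_0$ be the cosine $k$-NN graph of $x_1,\dots,x_n$. Let $H$ be the graph joining $i$ and $j$ when $\cos(x_i,x_j)\ge\theta$. Fix $\epsilon\lesssim1/m$. By (5), (6), and the Chernoff bound, w.o.p. every vertex has degree at most $\Delta=2\log^2n$ in $H$ and has more than $k$ cosines above $\theta+2\epsilon$.

Now change all cosines by at most $\epsilon$. The new $k$-NN graph is still contained in $H$. The list of $i$ can change only if two of its cosines in $J$ are within $2\epsilon$ of each other. By (5) and (6), the expected number of such pairs at a regular point is $\tilde O(\epsilon\sqrt m)$. By Markov's inequality, with probability tending to one, every such perturbation satisfies

$$\#\{\text{changed lists}\}\lesssim n\epsilon\sqrt m.\tag{12}$$

Whitening is a perturbation of this kind. For $i\ne j$, let $S'=S-(x_ix_i^T+x_jx_j^T)/n$, which is independent of $x_i$ and $x_j$. By sub-Gaussianity and (4), w.o.p.,

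$$|x_i^T(S'^{-1}-I)x_j|\lesssim\frac m{\sqrt n},\qquad |x_i^T(S^{-1}-S'^{-1})x_j|\lesssim\frac{m^2}n\le\frac m{\sqrt n}.$$

Also $x_i^TS^{-1}x_i=|x_i|^2(1+\tilde O(\sqrt{m/n}))$, and all cosines are $\tilde O(h)$. Whitening thus changes each cosine by $\tilde O(n^{-1/2})$. By (12), $G$ and $G_0$ differ in $\tilde O(\sqrt{nm})$ lists.

### 4.2 Concentration

For a graph Laplacian $L$, the matrix $R=(I+\lambda L)^{-1}$ is symmetric and nonnegative, with unit row sums. For a unit vector $u$ and an index set $I$, Jensen's inequality gives

$$|u^T(XR)_I|^2\le\sum_i\Big(\sum_{j\in I}R_{ij}\Big)(u\cdot x_i)^2\le\max_{|I'|=|I|}\|X_{I'}\|^2.$$

The last step holds because the weights lie in $[0,1]$ and sum to $|I|$.

Consider two data matrices $X,X'$ satisfying (4) and two graphs of degree at most $\Delta$. Let $I$ contain all columns where the matrices differ and all endpoints of edges where the graphs differ. We have

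$$XRX^T-X'R'X'^T=(X-X')RX^T+\lambda X'R'(L'-L)RX^T+X'R'(X-X')^T.$$

Each term involves only the columns of $X$, $X'$, $XR$, and $X'R'$ indexed by $I$. Therefore

$$\|XRX^T-X'R'X'^T\|\lesssim m+|I|.\tag{13}$$

Let $F(X)=XRX^T$, with $R$ computed from $G_0$. Let $\mathcal G$ be the set of samples that satisfy (4), have distinct cosines, and have all $H$-degrees between $k$ and $\Delta$. Suppose that two samples in $\mathcal G$ differ in $N$ columns. A list can change only at one of these points or at an $H$-neighbor of one of them in either sample. By (13), the two values of $F$ differ by $\tilde O(m+N)$.

For a product measure, the probability of being at Hamming distance at least $N$ from a set $\mathcal A$ is at most $e^{-N^2/n}/\Pr(\mathcal A)$ [19, Section 2.1]. Take $N=2\sqrt{nm}$. Apply the bound to the two subsets of $\mathcal G$ on which $u^TFu$ is at most, and at least, its median. Each has probability at least $1/4$. Hence, outside an event of probability $8e^{-4m}$, every sample in $\mathcal G$ has $u^TFu$ within $\tilde O(\sqrt{nm})$ of the median.

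A union bound makes this simultaneous over a $1/4$-net of $9^m$ unit vectors. Since $0\preceq F\preceq XX^T$, the exceptional event contributes negligibly to the means. It follows that $\|F-\mathbb EF\|\lesssim\sqrt{nm}$ w.o.p. Finally, use (13) to replace $G_0$ by $G$, and (4) to insert the factors $S^{-1/2}$. With probability tending to one,

$$\Upsilon=\mathbb EF/n+\tilde O\big(\sqrt{m/n}\big).\tag{14}$$

### 4.3 The Mean of the Regularized Matrix

Consider a walk on $G_0$ that stops at a vertex of degree $j$ with probability $1/(1+\lambda j)$, and otherwise moves to a uniformly chosen neighbor. The equation $(I+\lambda L)R=I$ shows that $R_{ij}$ is the probability that the walk from $i$ stops at $j$. By exchangeability,

$$\mathbb EF/n=\mathbb E[x_{\rm end}\,x_1^T],$$

where the walk starts at vertex 1. We may stop it after $(1+\lambda\Delta)\log^2m$ steps at negligible cost.

The *cap* of a point is the set of points whose cosine with it is at least $\theta$. A *query* at a discovered point reveals all sample points in its cap. The $G_0$-neighbors of a vertex are determined by querying it and its $H$-neighbors. So w.o.p. the walk can be simulated with $\tilde O(1)$ queries.

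We compare this exploration with a random tree, in the manner of local weak convergence [1]. Let $\pi=\int_J\varphi$. The tree is built in two stages.

1. Every vertex has $\mathrm{Bin}(n,\pi)$ children. The edges carry independent labels with density $\varphi/\pi$ on $J$.
2. The root receives a point from the data law. Each child receives a point conditioned on its cosine with the parent's point being the edge label. Irregular points are treated as in Section 3.2.

Each vertex lists its $k$ incident edges of largest label. This defines a $k$-NN graph and a walk, which we stop after the same number of steps. They depend on the labels but not on the points.

To couple the two explorations, we need a bound on intersections of caps. Take two regular points with absolute cosine at most $\theta_+$, and let $a$ be the unit bisector of their directions. A regular point $x'$ in both caps satisfies $a\cdot x'\ge(2-o(1))\sqrt{\log n}$. The signal coordinates contribute $\tilde O(h)$ to $a\cdot x'$, and the rest is Gaussian with variance at most one. The intersection thus has probability at most $n^{-2+o(1)}$.

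Declare failure if a discovered point is irregular, if two discovered points have absolute cosine above $\theta_+$, or if a new point lies in the cap of a discovered point other than the one being queried. The first two events are negligible. Revealing the points one at a time, the intersection bound shows that the third has probability at most $n^{-1+o(1)}$. In the absence of failure, the discovered points span a tree in $H$.

At each query, the $n-\tilde O(1)$ undiscovered points are independent and follow the data law conditioned to avoid the caps already queried. Compare each of them with one of the $n$ trials that produce children in the tree. Removing the conditioning costs $n^{-2+o(1)}$ in total variation per trial. Replacing $p_x$ by $\varphi$ costs $\tilde O(h^q/n)$ per trial, by (6). The missing trials cost $\tilde O(1/n)$ in total. The two explorations can therefore be coupled to agree except with probability

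$$n^{-1+o(1)}+\tilde O(h^q)=\tilde O(h^q).$$

In both processes, the projections of the first and last points on any fixed unit vectors are $\tilde O(1)$ w.o.p. Hence the two values of $\mathbb E[x_{\rm end}x_1^T]$ differ by $\tilde O(h^q)$ in operator norm.

In the tree, condition on the labeled tree and on the walk. Let $\ell$ be the distance from the root to the last vertex. The points along the path between them are exactly those of Section 3.2. Averaging (11) gives

$$\mathbb EF/n=c_nI+\mathbb E\big[\mathbf 1_{\{\ell=1\}}s_1^{q-1}\big]\big(K+o(1)\big)+\tilde O(h^q).\tag{15}$$

For each fixed $\epsilon>0$, a label at the root exceeds $(1+\epsilon)\theta$ with polynomially small probability, and all labels are $\tilde O(\theta)$. So the expectation in (15) is $(b_n+o(1))\theta^{q-1}$, where $b_n=\Pr(\ell=1)$.

It remains to bound $b_n$ from below. The expected number of children that list a given vertex is

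$$n\int_0^\pi\Pr\big(\mathrm{Bin}(n,u)<k\big)\,du\le k.$$

By Markov's inequality, with probability at least $1/2-o(1)$, the root and its child of largest label both have degree at most $6k$. The walk then moves to that child and stops there with probability at least $\lambda/(1+6k\lambda)^2$.

If $n\ge m^q(\log m)^C$ with $C$ large, the errors in (14) and (15) are $o(\theta^{q-1})$. The fixed matrix $K$ has a gap after its $r$th eigenvalue, so $\|UU^T-VV^T\|\to0$. By (4), $U^TA=U^TS^{-1/2}X/\sqrt n$ then recovers the signal. This completes the proof of our main theorem.

**Theorem 1.** *In the model of Section 2, fix $k\ge1$ and $\lambda>0$. There is a constant $C$ such that, for $m^q(\log m)^C\le n\le m^{C_0}$, MMF with the cosine $k$-NN graph satisfies*

$$\Big\|\Big(\frac m{2\log n}\Big)^{(q-1)/2}(\Upsilon-c_nI)-b_nK\Big\|\to0$$

*in probability. Here $c_n$ and $b_n$ are deterministic, and $\lambda/(3(1+6k\lambda)^2)\le b_n\le1$ for large $m$. With rank $r=\mathrm{rank}\,K$, the coordinates $U^TA=Y\Psi$ recover the signal, uniformly in the mixing matrix $B$.*

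**Remark.** The theorem concerns the basis $U$ and the projection it defines. The factor $Y$ is this projection smoothed over $G$, and multiplication by $\Psi$ undoes the smoothing. The cosine metric is used in (6), where it makes the caps of all regular points almost equally likely.

### 4.4 The Two Ingredients Taken Separately

The SVD of $A$ selects nothing, because all its singular values equal one. The SVD of the raw data can select pure noise. For example, if $B=\mathrm{diag}(I_d,2I_{m-d})$, then $\|A_0A_0^T/n-B^2\|\to0$ by (4). The $r$ leading left singular vectors are then asymptotically orthogonal to the signal coordinates.

For the graph, note that w.o.p. $\cos(x_i,x_j)=\cos(g_i,g_j)+\tilde O(1/m)$ for all $i\ne j$. By (12), the lists defining $G$ differ from the lists of $g_1,\dots,g_n$ at no more than $N\lesssim n/\sqrt m$ vertices. Hence $G$ belongs to a family of at most $n^{(k+1)N}$ graphs determined by the noise alone.

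Let $\chi\in\mathbb R^n$ have independent centered sub-Gaussian entries and be independent of the noise. For a fixed unit vector $y$ we have $\Pr(|y\cdot\chi|>u)\le2e^{-cu^2}$. Conditioning on the noise and taking a union bound over the family proves the following theorem.

**Theorem 2.** *Fix $k$, and let $m^q\le n\le m^{C_0}$. Let $\chi_1,\dots,\chi_n$ be i.i.d. with a fixed centered sub-Gaussian law and independent of $(g_1,\dots,g_n)$. Let $y$ be any map from graphs to unit vectors in $\mathbb R^n$. With probability tending to one, all but a fraction $\tilde O(m^{-1/2})$ of the neighbor lists coincide with those of the noise, and*

$$|y(G)\cdot\chi|/\sqrt n\lesssim m^{-1/4}.$$

Here $\chi_i$ may be a coordinate of $z_i$ or a centered class indicator. Thus Laplacian eigenmaps [2], symmetric nonnegative factorization [15], and every other method that uses only the binary graph fail on the same graph with which MMF succeeds.

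## 5 Regularization with a Weighted Graph

The effect of other constraint matrices was left for future work in [24]. We now construct one that halves the exponent. In this section $n\ge m^{q/2}$, and

$$t=\frac1{\sqrt m\,\log m},\qquad \eta=\sqrt{m/n},\qquad \beta=n^{-1/2}+t^{q-1}.$$

### 5.1 The Weights

We start from Mehler's kernel, a diagonally scaled heat kernel:

$$M(x,y)=(1-t^2)^{-m/2}\exp\frac{2t\,x\cdot y-t^2|x|^2-t^2|y|^2}{2(1-t^2)}=\sum_{j\ge0}\frac{t^j}{j!}\langle H_j(x),H_j(y)\rangle.$$

It combines Hermite statistics of all orders. The use of such statistics with the diagonal removed follows [6].

Whitening makes the data points dependent. To deal with this, let $\Gamma$ be an independent $(n-d)\times m$ standard Gaussian matrix. We put $\Gamma a_i$ and $\Gamma a_j$ in the exponent of $M$ and average over $\Gamma$. The Gaussian integral has a closed form. If $\Sigma_{ij}$ is the $2\times2$ Gram matrix of $a_i$ and $a_j$, it equals

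$$w_{ij}=(1-t^2)^{-m/2}\det\Big(I_2+\frac t{1-t^2}\begin{bmatrix}t&-1\\-1&t\end{bmatrix}\Sigma_{ij}\Big)^{-(n-d)/2}.\tag{16}$$

Let $W$ have these entries off the diagonal and zeros on it, and set

$$\Phi=I+(\mathbf 1\mathbf 1^T-W)/n.\tag{17}$$

This is the scaled Laplacian with every degree replaced by its nominal value $n$, plus a penalty on constant vectors. Any fixed upper bound on the signal dimension can serve as $d$, since Gaussian coordinates may be moved into $z$.

### 5.2 Reduction to Independent Points

Let $P=A^TA$ be the projector onto the row space of $X$. Since $\Gamma$ is rotation invariant, we may form $\Gamma A$ using any orthonormal basis of this space. Take $A_1=(ZZ^T)^{-1/2}Z$ and a uniformly random completion $A_2$. Given $Z$, the rows of $A_2$ form a uniform orthonormal frame in the $(n-d)$-dimensional complement of the rows of $Z$.

Split $\Gamma=[\Gamma_1,\Gamma_2]$ accordingly, and let $O=\Gamma_2(\Gamma_2^T\Gamma_2)^{-1/2}$. The matrix

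$$\Xi=O^T(\Gamma_1A_1+\Gamma_2A_2)=(O^T\Gamma_1)A_1+(\Gamma_2^T\Gamma_2)^{1/2}A_2$$

is standard Gaussian and independent of $Z$. Indeed, given $Z$, its first term is standard Gaussian on the row space of $Z$. Its second term is the polar decomposition of an independent standard Gaussian matrix on the complement.

The remaining component $(I-OO^T)\Gamma_1A_1$ has Gram matrix $A_1^T\Omega A_1$, where $\Omega$ is a $d\times d$ Wishart matrix with $n-m$ degrees of freedom, independent of $Z$ and $\Xi$. Thus $\Gamma A$ has the same Gram matrix as

$$\tilde X=\begin{bmatrix}TZ\\ \Xi\end{bmatrix},\qquad T=\Omega^{1/2}(ZZ^T)^{-1/2}.\tag{18}$$

The matrices $\tilde X$ and $X$ have the same row space, and $\mathbb E[\tilde X^T\tilde X\mid X]=(n-d)P$. W.o.p., $\|T-I\|\lesssim m/n+n^{-1/2}$, so $\|T-I\|\le\eta$.

### 5.3 Estimates for the Kernel

First fix a deterministic $T$ with $\|T-I\|\le\eta$. In this subsection $x_i=(Tz_i,g_i)$ are independent points, and $x=(\zeta,g)$ denotes a generic one. Put

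$$Q(x,y)=M(x,y)-1-t\,x\cdot y,$$

and let $\mathbf Q$ have entries $Q(x_i,x_j)$ off the diagonal and zeros on it.

The kernel factors as $M=M_zM_g$ over the signal and noise coordinates. Write $M_z=1+t\,\zeta\cdot\zeta'+\rho$. Then

$$Q=\rho+(M_z-1)\,t\,g\cdot g'+M_z\,(M_g-1-t\,g\cdot g').\tag{19}$$

Since $\zeta$ is sub-Gaussian and of fixed dimension, truncating the expansion of $M_z$ before order $j$ leaves a remainder $O(t^j)$ in every fixed $L^p$. On the Gaussian $L^2$ space, the kernels $t\,g\cdot g'$ and $M_g-1-t\,g\cdot g'$ have operator norms $t$ and $t^2$. So by (19), $Q$ has operator norm $O(t^2)$ on $L^2$ of the data law. For regular $y$, we also have $Q(x,y)=O(1)$ both w.o.p. and in $L^2$.

Integrating (19) over the noise gives

$$\bar f(x):=\mathbb E_y[Q(x,y)y]=\big(\mathbb E_{\zeta'}[\rho\,\zeta'],\ t\,\mathbb E_{\zeta'}[\rho]\,g\big).$$

The Hermite moments of $\zeta$ differ by $O(\eta)$ from those listed at the end of Section 2. Hence $|\bar f(x)|\lesssim t^2\eta+t^{q-1}\lesssim\beta$ at regular points.

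The matrix $\mathbb E[x\bar f(x)^T]$ is block diagonal. Its signal block is $\sum_{j=2}^{q-1}t^jN_jN_j^T/j!+O(t^q)$, where $N_j$ is the $d\times d^j$ unfolding of $\mathbb E[\zeta\otimes H_j(\zeta)]$. Its noise block is $t\,\mathbb E[\rho]\,I$, with $\mathbb E\rho=O(t^2\eta^2+t^q)$. As $t^2\eta^2\le1/n$,

$$\mathbb E\big[Q(x,y)xy^T\big]=t^{q-1}\big(K+o(1)\big)+O(1/n).\tag{20}$$

We control the fluctuations with two published inequalities.

- *Decoupling* [8]. For independent $x_i$, an independent copy $(x_j')$, and Banach-valued functions $F_{ij}$,
$$\Pr\Big(\Big\|\sum_{i\ne j}F_{ij}(x_i,x_j)\Big\|\ge u\Big)\le C\Pr\Big(C\Big\|\sum_{i\ne j}F_{ij}(x_i,x'_j)\Big\|\ge u\Big).$$
- *Bernstein's inequality* [17]. Let $\xi_i$ be i.i.d. matrices or Hilbert–Schmidt operators with $\|\xi\|\le b$, with $\|\mathbb E\xi\xi^*\|$ and $\|\mathbb E\xi^*\xi\|$ at most $v^2$, and with $\mathbb E\|\xi\|_F^2\le m^{O(1)}v^2$. Then w.o.p. their average is within $\tilde O(v/\sqrt n+b/n)$ of $\mathbb E\xi$.

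We apply the second after truncating at bounds that hold w.o.p. All variables involved have polynomially bounded moments, so the truncation changes their means negligibly.

Let $f(x)=n^{-1}\sum_jQ(x,x'_j)x'_j$. For a fixed regular $x$, Bernstein's inequality gives $|f(x)|\lesssim\sqrt m\,\beta$ w.o.p.

Next regard $Q(\cdot,x_j')x_j'^T$ as an operator from $\mathbb R^m$ to $L^2$. Its norm is $\tilde O(\sqrt m)$, and its two variances are $\tilde O(1)$ and $\tilde O(mt^4)$. Its mean has norm $\tilde O(\beta)$. Hence, w.o.p.,

$$\|\mathbb E_x[f(x)f(x)^T]\|\lesssim\beta^2.$$

Condition on the copy $(x'_j)$. W.o.p. the bound on $|f(x)|$ then holds outside a negligible set of $x$. The matrices $x_if(x_i)^T$ have $v^2\lesssim m\beta^2$ and $b\lesssim m\beta$. Their average is therefore within $\tilde O(\beta\eta)$ of

$$\mathbb E_x[xf(x)^T]=n^{-1}\sum_j\bar f(x_j')x_j'^T.$$

By one more application, this matrix is within $\tilde O(\beta\eta)$ of (20). Applying the inequality to $f(x_i)f(x_i)^T$ gives $\|n^{-1}\sum_if(x_i)f(x_i)^T\|\lesssim\beta^2$.

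We now decouple the centered sum $X\mathbf QX^T$ and the sum $\mathbf QX^T$. The terms with $i=j$, included above, contribute only $\tilde O(n)$ and $\tilde O(\sqrt n)$ to their decoupled versions, by (4). We obtain, w.o.p.,

$$\frac{X\mathbf QX^T}{n^2}=t^{q-1}\big(K+o(1)\big)+\tilde O\Big(\frac{\sqrt m}n\Big),\qquad \|\mathbf QX^T\|\lesssim n^{3/2}\beta.\tag{21}$$

W.o.p. these matrices have polynomially bounded derivatives in $T$, and $T$ has only $d^2$ entries. A union bound over a net of polynomial size makes (21) simultaneous over $\|T-I\|\le\eta$. It therefore holds for $\tilde X$ in (18).

### 5.4 The Regularized Solution

Form $\mathbf Q$ from $\tilde X$. We have $P=\tilde X^T(\tilde X\tilde X^T)^{-1}\tilde X$ and $\|\tilde X\tilde X^T/n-I\|\lesssim\eta$. If $n\ge m^{q/2}(\log m)^C$ with $C$ large, then (21) gives, w.o.p.,

$$\big\|P\mathbf QP/n-t^{q-1}Z^TKZ/n\big\|=o(t^{q-1}),\qquad \|\mathbf QP\|/n\lesssim\beta.\tag{22}$$

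Restrict to the event, of overwhelming probability, that $ZZ^T\succeq nI/2$ and all $|z_i|\le\log m$. There $|Tz_i|^2\le2(\log m)^2\,\mathrm{tr}\,\Omega/n$, so the entries of $\mathbf Q$ have bounded moments. Their second moments tend to zero by (19), because $mt^2\to0$.

Let $\bar{\mathbf Q}=\mathbb E[\mathbf Q\mid X]$. Both $P$ and $Z$ are functions of $X$. By the inequalities of Jensen and Markov, with probability tending to one, (22) also holds for $\bar{\mathbf Q}$, and $\|\bar{\mathbf Q}\|\le\|\bar{\mathbf Q}\|_F=o(n)$.

By the definition of the weights,

$$\Phi=I-t(1-d/n)P-\bar{\mathbf Q}/n+\tilde O(\sqrt m/n).$$

The last term is the diagonal matrix with entries $(1+t(n-d)|a_i|^2)/n$. Let $A_\perp$ complete $A$ to an orthogonal matrix. It follows that $\|\Phi-I\|\to0$ and

$$A\Phi A^T=cI-t^{q-1}\big(K+o(1)\big),\qquad \|A_\perp\Phi A^T\|^2\lesssim\beta^2,$$

where $c=1-t(1-d/n)$. The Schur complement formula gives

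$$\lambda^{-1}(\Upsilon^{-1}-I)=A\Phi A^T-\lambda A\Phi A_\perp^T\big(I+\lambda A_\perp\Phi A_\perp^T\big)^{-1}A_\perp\Phi A^T.$$

Since $\Phi\succeq I/2$, the last term has norm $\tilde O(\beta^2)=o(t^{q-1})$ for every $\lambda>0$. Thus $\|UU^T-VV^T\|\to0$. Moreover, $\|(1+\lambda)\Psi^{-1}-I\|\to0$ uniformly in $\lambda$. We arrive at the following theorem.

**Theorem 3.** *In the model of Section 2, let $\Phi$ be given by (16) and (17). There is a constant $C$ such that, for $m^{q/2}(\log m)^C\le n\le m^{C_0}$, the matrix $\Phi$ is positive definite with probability tending to one, and*

$$\sup_{\lambda>0}\ \big\|t^{1-q}\big(cI-\lambda^{-1}(\Upsilon^{-1}-I)\big)-K\big\|\to0$$

*in probability, where $c=1-t(1-d/n)$. With rank $r=\mathrm{rank}\,K$, both $U^TA$ and $(1+\lambda)Y$ recover the signal, uniformly in $\lambda>0$ and in $B$.*

**Remark.** The exponent $q/2$ is already known for specialized estimators [6], [11]. Theorem 3 attains it within the model (1), using one graph for all $q$ and all noise covariances. There is evidence that efficient methods cannot do better in general. For $d=1$ and signal laws satisfying moment growth and nondegeneracy conditions, sum-of-squares programs of degree $o(\sqrt{\log m/\log\log m})$ cannot refute the presence of a signal in $m^{(1-\epsilon)q/2}$ Gaussian samples [9]. This is a lower bound for that class of algorithms only.

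## 6 Conclusions

We have shown that manifold regularization can recover a signal that neither of its ingredients recovers separately. For a fixed non-Gaussian signal in high-dimensional Gaussian noise, MMF on whitened data with the cosine $k$-NN graph diagonalizes the Gram matrix of the first nonvanishing higher cumulant. It does so without knowing the order of that cumulant, and although almost every edge is determined by the noise. A weighted graph reduces the sufficient sample size from about $m^q$ to about $m^{q/2}$.

The results are asymptotic and require more samples than the benchmarks in [24] contain. They make no claim about signal directions outside the range of $K$. We have also not proved that $m^q$ samples are necessary for the $k$-NN graph. Its exact threshold, and the way that threshold decreases as $k$ grows, remain open.
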